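# DATA SETS OF LEAST SPHERICAL DEPTH: STABILITY AND SUPERSATURATION FOR THE DANZER–GRÜNBAUM THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

The *spherical depth* of a point counts the pairs of data points whose diametral ball contains it. If the balls are open and the counts are added over the data set $S\subset\mathbb R^d$ itself, the total is the number $T(S)$ of obtuse angles determined by $S$. By a theorem of Danzer and Grünbaum, this total can vanish only if $|S|\le 2^d$. We describe what happens near and above this threshold. Let $d\ge2$ and $\varepsilon=(5d)^{-26}$.

The main result is a stability theorem with an exact conclusion. If $|S|\ge(1-\varepsilon)2^d$ and $T(S)\le\varepsilon4^d$, then all but at most $4T(S)/2^d$ points of $S$ are vertices of one rectangular box. It follows that for $1\le t\le2\varepsilon2^d$, any $2^d+t$ points determine at least $t2^{d-1}$ obtuse angles. A construction has at most $t2^{d-1}+t(t-1)$ of them. In particular, for $d\ge270$ the minimum for $2^d+1$ points is exactly $2^{d-1}$. A second argument shows that for every $n>2^d$, the minimum for $n$ points is within absolute constant factors of $(n-2^d)n^2/2^d$.

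## 1 Introduction

A depth function is used to rank a multivariate sample from the centre outwards. Each observation receives its depth with respect to the others, and the observations are sorted by these values. The ranking carries no information when all the values are zero. It is therefore natural to ask how little depth a sample can give to its own points, and which samples are the worst.

Spherical depth was introduced by Elmore, Hettmansperger and Xuan [6], and lens depth by Liu and Modarres [12]. Both belong to the family of $\beta$-skeleton depths of Yang and Modarres [15]. These depths are attractive in high dimension because the cost of evaluating them is linear in $d$. In 2018, Bremner and Shahsavarifar [1] gave fast planar algorithms for them, and proved that in the plane spherical depth is at least $2/3$ of simplicial depth. Such a comparison cannot answer our question, since a point in convex position with the others has simplicial depth zero with respect to them.

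Spherical depth counts obtuse angles, so the question extends a problem of Erdős. In 1962, Danzer and Grünbaum [4] proved that a set in $\mathbb R^d$ without obtuse angles has at most $2^d$ points, with equality only for the vertices of a rectangular box. Much later work concerns sets whose angles are all acute [7, 9, 11]. Gerencsér and Harangi [9] constructed such sets with $2^{d-1}+1$ points. In the work closest to ours, they recently improved the upper bound for acute sets by studying the Danzer–Grünbaum packing when it is almost perfect [10].

The least number of obtuse triangles among $n$ points was studied in low dimension by Conway, Croft, Erdős and Guy [3]. Drivas and Retakh [5] studied the version for distributions. To our knowledge, the known bounds in general dimension use only the number of points that forces one such triangle. For $n>2^d$, de Caen's inequality [2] turns this into a lower bound of order $(n-2^d)n^2/4^d$, which is a constant when $n=2^d+1$.

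In this paper, we prove that a set with at least $(1-\varepsilon)2^d$ points and at most $\varepsilon4^d$ obtuse angles, where $\varepsilon=(5d)^{-26}$, consists of vertices of a box and few other points (Theorem 2). For $d\ge270$ we deduce that $2^d+1$ points always determine at least $2^{d-1}$ obtuse angles, which is sharp. More generally, each of the first $2\varepsilon2^d$ extra points costs at least $2^{d-1}$ obtuse angles (Theorem 3). This is a geometric counterpart of the theorems of Rademacher and of Lovász and Simonovits on triangles in graphs [13]. Finally, we find the order of the minimum for all $d\ge 2$ and $n>2^d$ (Theorem 4). It exceeds the bound from de Caen's inequality by a factor of order $2^d$ throughout.

## 2 Spherical Depth of the Data Points

Throughout, $d\ge2$, $N=2^d$ and $\varepsilon=(5d)^{-26}$. Data sets are finite sets of distinct points. A *box* is a full-dimensional rectangular box in any position. An angle is *obtuse* if it lies in $(\pi/2,\pi]$, so three collinear points form an obtuse triangle.

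**Definition 1.** For a pair $e=\{x,y\}$, let $\mathit{Sph}(e)$ be the closed ball with diameter $xy$. Let $\Sigma_e$ be the closed slab between the hyperplanes through $x$ and $y$ perpendicular to $xy$. These are the $\beta$-skeleton influence regions for $\beta=1$ and $\beta\to\infty$. A point $z$ *escapes* $e$ if $z\notin\Sigma_e$.

**Definition 2.** The *total depth* of a data set $S$ is
$$T(S)=\sum_{z\in S}\#\{e\subset S:\ z\in\operatorname{int}\mathit{Sph}(e)\}.$$
Its minimum over all $n$-point sets in $\mathbb R^d$ is denoted by $T_d(n)$.

**Note 1.** By Thales' theorem, $z\in\operatorname{int}\mathit{Sph}(\{x,y\})$ exactly when $\angle xzy$ is obtuse. Hence $T(S)$ is the number of obtuse triangles in $S$. A point $z$ escapes $\{x,y\}$ exactly when the triangle $xyz$ is obtuse at $x$ or $y$. So there are $2T(S)$ escapes in $S$.

**Note 2.** The depths in [1] use closed regions, and every influence region with $\beta\ge1$ contains $\mathit{Sph}(e)$. Our lower bounds therefore also hold for those depths, before normalization.

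**Lemma 1.** *If $z$ is not a vertex of a box $B$, then the vertices of $B$ can be split into $N/2$ pairs, each forming an obtuse triangle with $z$.*

*Proof.* If $z\notin B$, then $z$ escapes all $N/2$ edges of $B$ in some direction. If $z\in B$, then $z$ is interior to the circumscribed ball, which is $\mathit{Sph}(e)$ for each of the $N/2$ main diagonals $e$. ∎

Besides Carathéodory's theorem, we use two classical facts. A convex body $A\subset\mathbb R^d$ with centroid at the origin satisfies $-A\subseteq dA$. The Brunn–Minkowski inequality [8] gives $\operatorname{vol}(\sum\mu_jC_j)\ge\prod(\operatorname{vol}C_j)^{\mu_j}$ for nonempty compact sets $C_j$ and weights $\mu_j\ge0$ with sum $1$.

## 3 Constructing Data Sets of Small Total Depth

Let $1\le t\le N/2$. We construct $N+t$ points in three steps. The second step is the perturbation of Gerencsér and Harangi [9], except that we also keep the original vertices.

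- **Choosing the base:** Let $B_0=\{0,1\}^{d-1}\times\{0\}$, and choose distinct $v_1,\dots,v_t\in B_0$.

- **Adding $t$ points:** For $j=1,\dots,t$ in turn, obtain $z_j$ from $v_j$ by moving each of the first $d-1$ coordinates into $(0,1)$ by $a_j$, and setting the last coordinate to $\sqrt{da_j}$. Take $a_j\in(0,1)$ so small that every acute triangle of $B_0\cup\{z_1,\dots,z_{j-1}\}$ stays acute when $v_j$ is replaced by $z_j$.

- **Thickening the base:** Replace $B_0$ by $\{0,1\}^{d-1}\times\{0,h\}$, with $h>0$ so small that all acute triangles stay acute.

**Theorem 1.** *For $1\le t\le N/2$, we have $T_d(N+t)\le tN/2+t(t-1)$. For every $n>N$, we have $T_d(n)\le3(n-N)n^2/N$.*

*Proof.* For distinct $x,y\in B_0$, the inner product $\langle z_j-x,y-x\rangle$ is a nonempty sum of terms $a_j$ and $1-a_j$. Also $\langle x-z_j,y-z_j\rangle\ge da_j-(d-1)a_j>0$. So the triangle $xyz_j$ is acute.

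Before the thickening, every triangle containing an added point is acute, except possibly the triangles $z_iz_jv_j$ with $i<j$. To see this, take any other triangle with at least two added points, replace its last added point $z_j$ by $v_j$, and use induction.

After the thickening, the exceptions give $2\binom t2$ triangles. Three vertices of a box never form an obtuse triangle. The only other possible obtuse triangles consist of an added point and an edge of length $h$, and there are $tN/2$ of these. This proves the first claim, and the second claim for $n\le3N/2$.

For larger $n$, take $t=N/2$ and place $n$ points in tiny clusters of nearly equal size around $z_1,\dots,z_{N/2}$. An obtuse triangle has two points in one cluster, and there are at most $n^2/N$ such pairs. Hence $T\le n^3/N\le3(n-N)n^2/N$. ∎

## 4 Relationship Between Small Total Depth and Boxes

In this section we assume
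$$|S|\ge(1-\varepsilon)N,\qquad T(S)\le\varepsilon N^2.\tag{1}$$
Put $\eta=1/(64d^4)$ and $\delta=8d\sqrt\varepsilon$. The choice of $\varepsilon$ gives $\delta\le\eta^3/192$.

### 4.1 An Almost Perfect Packing

Choose $\lceil(1-\varepsilon)N\rceil$ points of $S$, and let $G$ consist of those among them that escape at most $\sqrt\varepsilon N$ pairs. By Note 1,
$$(1-3\sqrt\varepsilon)N\le|G|\le N.$$
Define
$$K=\operatorname{conv}G,\qquad A=\tfrac23K-\tfrac13K,\qquad A_x=\tfrac12(x-A)\quad(x\in G).$$
Since $\frac12(K-A)=A$, every $A_x$ lies in $A$. Danzer and Grünbaum pack $K$ with half-size translates. We use reflected copies, because they will give information about two opposite sides of $K$ at once.

**Lemma 2.** *The polytope $A$ has dimension $d$, and the sets $A_x$ cover at least a $1-\delta$ fraction of its volume. Moreover,*
$$\sum_{\{x,y\}\subset G}\operatorname{vol}(A_x\cap A_y)\le\delta\operatorname{vol}A.$$

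*Proof.* Let $k=\dim A$, and measure volume in the affine hull of $A$. For $e=\{x,y\}\subset G$, the set $\Sigma'_e=\frac23\Sigma_e-\frac13\Sigma_e$ is a slab perpendicular to $y-x$, of width $|y-x|$. If $(x-w)/2=(y-w')/2$, then $w'-w=y-x$, so $w$ and $w'$ are not both interior to $\Sigma'_e$. Therefore
$$\operatorname{vol}(A_x\cap A_y)\le2\cdot2^{-k}\operatorname{vol}(A\setminus\Sigma'_e).$$

By Carathéodory's theorem, each point of $K$ escapes at most $(d+1)\sqrt\varepsilon N$ pairs. So each point of $A$ lies outside at most $2(d+1)\sqrt\varepsilon N$ of the slabs $\Sigma'_e$. The sum of the pairwise overlaps is thus at most $4(d+1)\sqrt\varepsilon\,2^{d-k}\operatorname{vol}A$. It follows that
$$\operatorname{vol}A\ge\operatorname{vol}\bigcup_xA_x\ge2^{d-k}\bigl(1-(4d+7)\sqrt\varepsilon\bigr)\operatorname{vol}A\ge2^{d-k}(1-\delta)\operatorname{vol}A.$$
This forces $k=d$, and the other claims follow. ∎

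### 4.2 An Approximate Parallelotope

Translate $S$ so that the centroid of $A$ is the origin. For a facet $F$ of $A$, let $\ell_F$ be the linear function equal to $1$ on $F$. Let $\pi_F$ be the fraction of the volume of $A$ occupied by the cone from the origin over $F$.

Since $A-A=K-K$, the ranges of $\ell_F$ on $A$ and on $K$ have the same length $\omega_F$. We have $1\le\omega_F\le d+1$. The affine function
$$\lambda_F=(\ell_F-\min\nolimits_K\ell_F)/\omega_F$$
maps $K$ onto $[0,1]$. Let $p_F$ and $q_F$ be the fractions of $G$ on which $\lambda_F\ge1-\eta$ and $\lambda_F\le\eta$, respectively. The remaining fraction is $b_F=1-p_F-q_F$.

**Lemma 3.** $\sum_F\pi_Fb_F\le\eta$.

*Proof.* Let $W$ be uniform in $A$ and let $X_1,X_2$ be uniform in $G$, all independent. On $\bigcup A_x$, the density of $(X_2-W)/2$ is at least that of $W$, because $|G|\le N$. By Lemma 2, these two laws are within total variation distance $\delta$. Applying this twice, the point
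$$Y=\tfrac12\bigl(X_1-\tfrac12(X_2-W)\bigr)=\tfrac14W+\tfrac34Z,\qquad Z=\tfrac23X_1-\tfrac13X_2\in A,$$
has a law within $2\delta$ of that of $W$.

Write $\|w\|=\max_F\ell_F(w)$, and let $F(w)$ be the maximizing facet, which is unique almost everywhere. The facet $F(W)$ has distribution $\pi$ and is independent of $\|W\|$. The function
$$\theta(s)=\Pr[\|W\|\ge1-s]=1-(1-s)^d$$
is concave on $[0,1]$.

Put $\rho=\eta/(2d)$, $s=\rho\eta/3$ and $W'=(1-\rho)W+\rho Z$. Suppose that $\|Y\|\ge1-s/4$. The point $Y$ is a convex combination of $W'$ and $Z$ with weight at least $1/4$ on $W'$. Hence $\|W'\|\ge1-s$. For $F=F(W')$ we get $1-s\le1-\rho+\rho\,\ell_F(Z)$, and so
$$\eta/3\ge1-\ell_F(Z)=\omega_F\Bigl(\tfrac23\bigl(1-\lambda_F(X_1)\bigr)+\tfrac13\lambda_F(X_2)\Bigr).$$
In particular, $\lambda_F(X_1)\ge1-\eta$ and $\lambda_F(X_2)\le\eta$.

Given $X_1$ and $X_2$, the density of $W'$ is at most $(1-\rho)^{-d}$ times that of $W$. Therefore
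$$\tfrac14\theta(s)-2\delta\le\Pr[\|Y\|\ge1-s/4]\le(1-\rho)^{-d}\,\theta(s)\sum_F\pi_Fp_Fq_F.$$
Now $4p_Fq_F\le1-b_F$ and $\theta(s)\ge sd/2=\eta^2/12$. Thus
$$\sum_F\pi_Fb_F\le\rho d+8\delta/\theta(s)\le\eta/2+96\delta/\eta^2\le\eta.\qquad∎$$

**Lemma 4.** *There are an affine bijection $\lambda:\mathbb R^d\to\mathbb R^d$, a set $V\subseteq\{0,1\}^d$ with $|V|\ge(1-\frac1{10d})N$, and points $x_v\in S$ for $v\in V$, such that $\|\lambda(x_v)-v\|_\infty\le\eta$.*

*Proof.* Call a facet *good* if $b_F\le1/(16d^2)$. By Lemma 3, the other facets have total $\pi$-weight at most $1/(4d^2)$. Let $|\cdot|_K$ be the norm with unit ball $K-K$. A dot denotes the linear part of an affine map.

If $c_F$ is the centroid of $F$, the divergence theorem gives
$$\sum_F\pi_F\,\ell_F(u)\,c_F=u/d\qquad(u\in\mathbb R^d).$$
Since $|c_F|_K\le1$, we obtain $\sum\pi_F|\ell_F(u)|\ge|u|_K/d$. Since $|\ell_F(u)|\le2d|u|_K$, the facets that are not good contribute at most $|u|_K/(2d)$. So for each $u$, some good facet satisfies $|\dot\lambda_F(u)|\ge|u|_K/(4d^2)$.

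In particular, the functions $\dot\lambda_F$ of the good facets span the dual space. Choose $d$ of them with the largest absolute determinant, and let the corresponding $\lambda_F$ be the coordinates of $\lambda$. By Cramer's rule, every good $\dot\lambda_F$ is a combination of the chosen ones with coefficients in $[-1,1]$. Hence
$$|u|_K\le4d^3\|\dot\lambda(u)\|_\infty.\tag{2}$$

All but $N/(16d)$ points of $G$ are mapped by $\lambda$ to within $\eta$ of a vertex of $[0,1]^d$. We call this vertex the *label* of the point.

Suppose that distinct points $x,y$ have the same label. By (2), $x-y=\nu(a-a')$ with $a,a'\in A$ and $\nu\le1/(16d)$. Then $A\cap(A+x-y)$ contains $(1-\nu)A+\nu a$, so $\operatorname{vol}(A_x\cap A_y)\ge\operatorname{vol}A/(2N)$. By Lemma 2 there are at most $2\delta N$ such pairs. The number of distinct labels is therefore at least
$$\Bigl(1-3\sqrt\varepsilon-\frac1{16d}-2\delta\Bigr)N\ge\Bigl(1-\frac1{10d}\Bigr)N.$$
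Choose one point for each label. ∎

### 4.3 From the Approximate Parallelotope to an Exact Box

The next step was suggested by the strategy of [10], which combines nearly opposite partners with the spread of the points in every direction. We use nearly parallel edges instead.

**Lemma 5.** *At least $3N/4$ of the points $x_v$ are vertices of one box.*

*Proof.* Fix $i\in\{1,\dots,d\}$. An *$i$-edge* is a pair $(p,p')=(x_v,x_{v'})$ whose labels differ only in coordinate $i$, with $v_i=0$. Its *vector* is $p'-p$. Two $i$-edges, possibly equal, are *compatible* if their endpoints form no obtuse triangle. An $i$-edge is *regular* if it is incompatible with at most $N/20$ others.

Distinct $i$-edges are disjoint, so each obtuse triangle spoils at most one pair of them. Hence at most $40\varepsilon N$ of the $i$-edges are not regular. At least $N/2-N/(8d)$ are regular. In particular, for any two regular $i$-edges, more than $N/4$ regular $i$-edges are compatible with both.

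Let $D$ be the Euclidean diameter of the set of vectors of regular $i$-edges. We claim that $D=0$.

Take compatible regular edges $(p,p')$ and $(q,q')$ with vectors $\Delta$ and $\Gamma$. The four numbers
$$\langle\Delta,q-p\rangle,\quad\langle\Delta,p'-q'\rangle,\quad\langle\Gamma,p-q\rangle,\quad\langle\Gamma,q'-p'\rangle$$
are nonnegative, and their sum is $|\Delta-\Gamma|^2\le D^2$. The first number and the sum of the last two give
$$0\le\langle\Delta,q-p\rangle\le D^2,\qquad0\le|\Gamma|^2-\langle\Delta,\Gamma\rangle\le D^2.\tag{3}$$

Now take any two regular $i$-edges, with first endpoints $p_1,p_2$ and vectors $\Delta_1,\Delta_2$. Put $u=\Delta_1-\Delta_2$ and $o=\langle\Delta_1,p_1\rangle-\langle\Delta_2,p_2\rangle$. For each regular edge $(q,q')$ compatible with both, (3) gives
$$|\langle u,q\rangle-o|\le D^2,\qquad|\langle u,q'-q\rangle|\le D^2.$$
So $\langle u,x_v\rangle$ varies by at most $4D^2$ on a set of more than $N/2$ labels. Such a set contains an edge of the cube in every direction $j$.

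Write $\langle u,\cdot\rangle=\sum_jc_j\dot\lambda_j$. The edge in direction $j$ gives $|c_j|\le4D^2+2\eta\|c\|_1$. Summing over $j$, we get $\|c\|_1\le8dD^2$. Since $\|\dot\lambda(u)\|_\infty\le4\eta$,
$$|u|^2=\sum_jc_j\dot\lambda_j(u)\le32d\eta D^2\le D^2/2.$$
The two edges were arbitrary, so $D=0$.

All regular $i$-edges therefore have the same vector $a_i\ne0$. Applying (3) to a common compatible edge shows that $\langle a_i,p\rangle$ has the same value $o_i$ at all their first endpoints. Let $V^*$ be the set of labels that lie on a regular $i$-edge for every $i$. Then $|V^*|\ge N-d\cdot N/(4d)=3N/4$, and
$$\langle a_i,x_v\rangle=o_i+v_i|a_i|^2\qquad(v\in V^*,\ 1\le i\le d).$$
For each $j$, the set $V^*$ contains both labels of some $j$-edge, and this edge is regular. Subtracting the equations at its two ends gives $\langle a_i,a_j\rangle=0$ for $i\ne j$. Thus the points $x_v$ with $v\in V^*$ are vertices of a box with edge vectors $a_1,\dots,a_d$. ∎

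**Theorem 2.** *Let $d\ge2$ and $\varepsilon=(5d)^{-26}$. If $S\subset\mathbb R^d$ satisfies $|S|\ge(1-\varepsilon)2^d$ and $T(S)\le\varepsilon4^d$, then all but at most $4T(S)/2^d$ points of $S$ are vertices of one box. In particular, a set of at least $(1-\varepsilon)2^d$ points with no obtuse angle is a subset of the vertices of a box.*

*Proof.* Take the box of Lemma 5. Suppose that $m$ of its vertices are missing from $S$, and that $r$ points of $S$ are not vertices. Each missing vertex destroys at most one of the pairs in Lemma 1. Hence
$$T(S)\ge r\,(N/2-m).\tag{4}$$
Since $m\le N/4$, we get $r\le4T(S)/N$. ∎

## 5 Lower Bounds for the Total Depth

### 5.1 The Sharp Bound Near the Threshold

**Theorem 3.** *Let $1\le t\le2^{d+1}/(5d)^{26}$. Then*
$$t2^{d-1}\le T_d(2^d+t)\le t2^{d-1}+t(t-1).$$
*A set of $2^d+t$ points with exactly $t2^{d-1}$ obtuse angles contains all vertices of a box. In particular, $T_d(2^d+1)=2^{d-1}$ for $d\ge270$.*

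*Proof.* Suppose that $|S|=N+t$ and $T(S)\le tN/2$. Then (1) holds. In the notation of (4), we have $t+m=r\le2t<N/2$, and
$$T(S)\ge(t+m)(N/2-m)=tN/2+m\,(N/2-t-m).$$
So $m=0$ and $T(S)=tN/2$. The upper bound is Theorem 1. Finally, $2^{d+1}\ge(5d)^{26}$ for $d\ge270$. ∎

### 5.2 The Order of Magnitude for All $n$

To lose no factor depending on $d$, we replace the convex hull by a random walk. The walk forgets an escape after a number of steps logarithmic in the size of the escape. We then show, by downward induction on the scale, that large escapes are rare. The notation of Section 4 is not used here.

Let $N<n=|S|\le2N$ and $\tau=(n-N)/N$. For an absolute constant $\gamma>0$ fixed below, we will derive a contradiction from
$$T(S)\le\gamma\tau N^2/100.\tag{5}$$

For each pair $e$, choose an affine function $\ell_e$ with $\Sigma_e=\{|\ell_e|\le1\}$. Let $\varphi(z)$ be the number of pairs that $z$ escapes, divided by $N$. Then $\sum_{z\in S}\varphi(z)\le\gamma\tau N/50$. Let $\Omega$ be the closed ball about the origin of radius $3\max_{x\in S}|x|$. The maps $\Phi_x(q)=(3x-q)/2$, for $x\in S$, send $\Omega$ into itself.

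**Definition 3.** For a nonempty $D\subseteq S$, the *$D$-walk* from $q_0$ is $q_j=\Phi_{x_j}(q_{j-1})$, where the $x_j$ are independent and uniform in $D$. The *rank* $r_j$ is the number of points of $D$ strictly closer to $q_j$ than $x_j$ is.

Let $e=\{x,y\}$ with $\ell_e(x)=-1$. Then $y$ is strictly closer than $x$ to $\Phi_x(q)$ only if $\ell_e(q)<-3$. Likewise, $x$ is strictly closer than $y$ to $\Phi_y(q)$ only if $\ell_e(q)>3$. Consequently
$$\mathbb E[r_j\mid q_{j-1}]\le\#\{e:|\ell_e(q_{j-1})|>3\}/|D|.\tag{6}$$

Put $h(\alpha)=\ln(1+\alpha)+\alpha\ln(1+1/\alpha)$. This function is increasing, tends to $0$ as $\alpha\to0$, and is at most $1+\ln(1+\alpha)$. The geometric weights in the next proof are those of Massey's guessing inequality [14].

**Lemma 6.** *(i) If $\pi_0,\pi_1,\ldots\ge0$ have sum $1$ and $\omega\ge0$ is measurable, then for every $m\ge1$,*
$$\int\omega\ \ge\ (|D|/N)^m\int\mathbb E\bigl[\omega(q_m)\,\pi_{r_1}\cdots\pi_{r_m}\bigr]\,dq_0.$$
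*(ii) Let $q_0$ be uniform in a set $C$. If $\Pr[q_m\in C']\ge1/2$ and $\mathbb Er_j\le\alpha$ for all $j\le m$, then*
$$\operatorname{vol}C'\ge\tfrac12\bigl(e^{-2h(\alpha)}|D|/N\bigr)^m\operatorname{vol}C.$$

*Proof.* Each $\Phi_x$ divides volumes by $N$. At almost every point, the points of $D$ have distinct ranks by distance. A change of variables gives (i) for $m=1$, and iteration gives the general case.

For (ii), let $\omega$ be the indicator of $C'$ and $\pi_r=\alpha^r/(1+\alpha)^{r+1}$. The nonnegative variable $-\ln(\pi_{r_1}\cdots\pi_{r_m})$ has mean at most $mh(\alpha)$. Its mean given $q_m\in C'$ is therefore at most $2mh(\alpha)$. Apply Jensen's inequality. ∎

We fix absolute constants in the following order.

- Choose $b\in(0,0.01]$ with $40h(32b)<1/2$.
- Choose an integer $k_0\ge1$ such that $k>40h(40(k+1)^3)+20$ for all $k\ge k_0$.
- Choose a sufficiently large integer $L_0$.
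- Put $\gamma=\min\{b/(384k_0^2),\,1/(200L_0^2)\}$.

The estimates that require $L_0$ to be large use only $\gamma\le b$, so these choices are not circular. For an integer $L\ge L_0$, put
$$R=2^L,\qquad m=3L,\qquad\sigma=\gamma\tau L,\qquad\kappa=b+24\sigma\le L/2.$$
Let $g(s)=1+|s|/R$ for $|s|>3$, and $g(s)=0$ otherwise.

**Definition 4.** The integer $L\ge L_0$ is *admissible* if there are a set $G\subseteq S$ and a family $\mathcal F$ of pairs such that, with
$$f(q)=\frac1N\sum_{e\notin\mathcal F}g(\ell_e(q)),\qquad f_0(z)=\frac1N\sum_{e\notin\mathcal F}g(3\ell_e(z)),$$
the following conditions hold:

- $|G|\ge N+(\frac34-R^{-1/4})\tau N$ and $|\mathcal F|\le\sigma N$;
- $\varphi\le\gamma/2$ and $f_0\le\gamma$ on $G$;
- $\sum_{z\in G}f_0(z)\le\gamma\tau N$.

In Lemmas 7–10, $L$ is admissible. Note that $|G|\ge(1+\tau/2)N$. Write $\Omega(c)$ for the compact set $\{q\in\Omega:f(q)\le c\}$. Since $g(s)$ is nondecreasing in $|s|$, we have three simple facts.

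- The value of $f$ at a convex combination of points is at most the sum of its values at these points.
- $f(\Phi_x(q))\le f_0(x)+f(q)$.
- $f\le f_0(z)$ in a neighbourhood of each $z\in G$.

Also, the count in (6) is at most $N(f(q_{j-1})+\sigma)$.

**Lemma 7.** *(i) Every $D$-walk satisfies $f(q_m)\le\sum_{j\le m}f_0(x_j)+\xi$, where $\xi\ge0$ and $\mathbb E\xi\le f(q_0)/R$.*

*(ii) Let $Q$ be a family of $k$ pairs, $0\le k\le L$, and suppose that $D=G\cap\bigcap_{e\in Q}\Sigma_e$ has at least $N/2$ points. Put $\Omega_Q=\{q\in\Omega(\kappa):|\ell_e(q)|\le3\text{ for }e\in Q\}$. If $C\subseteq\Omega(3(k+1)\kappa)$ is compact and $|\ell_e|\le R$ on $C$ for $e\in Q$, then*
$$\operatorname{vol}C\le2\bigl(e^{2h(8(k+1)\kappa)}N/|D|\bigr)^m\operatorname{vol}\Omega_Q.$$

*Proof.* (i) Fix $e$ and put $s_j=\ell_e(q_j)$ and $y_j=3\ell_e(x_j)$. Then $s_j=(y_j-s_{j-1})/2$. If $|s_0|\le3$, then $g(s_m)\le\sum g(y_j)$.

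Suppose that $|s_0|>3$. Let $E$ be the event that all $|y_j|\le3$ and yet $|s_m|>3$. Since $|s_m|\le\max|y_j|+2^{-m}|s_0|$,
$$g(s_m)\le\sum_jg(y_j)+2^{-m}|s_0|+2\cdot\mathbf 1_E.$$

On $E$, the excess $|s_j|-3$ stays positive and at least halves at each step, and the signs of the $s_j$ alternate. For $j\ge j_0=\lceil\log_2|s_0|\rceil-1$ we have $|s_j|\le6$, so $y_{j+1}$ must have the sign strictly opposite to that of $s_j$. Two consecutive $y_j$ have prescribed opposite signs with probability at most $1/4$. Thus
$$\Pr[E]\le2^{1+j_0-m}\le2|s_0|R^{-3}.\tag{7}$$
The two error terms have total mean at most $5|s_0|R^{-3}\le g(s_0)/R$. Sum over $e\notin\mathcal F$.

(ii) We may assume $\operatorname{vol}C>0$. Start the $D$-walk uniformly in $C$. The mean of $\sum f_0(x_j)$ is at most $6\sigma$, so this sum exceeds $24\sigma$ with probability at most $1/4$. By (i), $\Pr[\xi>b]\le1/8$. By (7), the probability that $|\ell_e(q_m)|>3$ for some $e\in Q$ is at most $1/8$. So $\Pr[q_m\in\Omega_Q]\ge1/2$. By (6),
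$$\mathbb Er_j\le2\bigl(3(k+1)\kappa+7\sigma\bigr)\le8(k+1)\kappa.$$
Apply Lemma 6(ii). ∎

**Lemma 8.** *We have $\gamma\ge1/(144L^2)$. Moreover,*
$$\int_{\Omega(3\kappa)}(f+\sigma)\le\gamma\tau L^{O(L)}\operatorname{vol}\Omega(\kappa).$$

*Proof.* Let $U=\{q\in\Omega:f(q)<1/(4m)\}$. Put $\omega=1-4mf$ on $U$ and $\omega=0$ elsewhere. For the $G$-walk, define
$$P(q_0)=\mathbb E\bigl[\omega(q_m)\mathbf 1\{r_1=\dots=r_m=0\}\bigr].$$
Lemma 6(i) with $\pi_0=1$ gives $\int P\le(1-\tau/3)\int\omega$. On $U$, Lemma 7(i) and (6) give
$$P\ge1-4m(3\sigma+f/R)-m(f+4\sigma)\ge\omega+2mf-16m\sigma.$$
Combining the two inequalities,
$$\frac\tau3\int\omega+2m\int_Uf+\int_{\Omega\setminus U}P\le16m\sigma\operatorname{vol}U.\tag{8}$$

Since $\omega+4mf=1$ on $U$, the left side is at least $(\tau/3)\operatorname{vol}U$. If $\gamma<1/(144L^2)$, then $U$ contains a neighbourhood of a point of $G$, and (8) gives $\tau/3\le48L^2\gamma\tau$. This is a contradiction, which proves the first claim.

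For the second claim, Lemma 7(ii) with $Q=\emptyset$ gives $\operatorname{vol}\Omega(3\kappa)\le L^{O(L)}\operatorname{vol}\Omega(\kappa)$. So it suffices to show that the mean of $f$ on $\Omega(3\kappa)$ is at most $R^2\gamma\tau$. This is clear if $\gamma\tau\ge1/R$.

Assume that $\gamma\tau<1/R$, so that $3\kappa+\sigma\le0.04$. Start the walk at $q_0\in\Omega(3\kappa)$. Call step $j$ *cheap* if $r_j=0$ and $f_0(x_j)\le1/(16m^2)$. As long as all steps have been cheap, $f+\sigma\le0.05$. By (6) and Markov's inequality, the next step is then cheap with conditional probability at least $0.9$. So all $m$ steps are cheap with probability at least $0.9^{3L}\ge R^{-1/2}$.

Also $\Pr[\xi>1/(16m)]\le16m/R\le R^{-1/2}/2$. If all steps are cheap and $\xi\le1/(16m)$, then $\omega(q_m)\ge1/2$. Hence $P\ge R^{-1/2}/4$ on $\Omega(3\kappa)$. Since $f\le1$ there and $U\subseteq\Omega(3\kappa)$, (8) gives
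$$\int_{\Omega(3\kappa)}f\le(8+64m\sqrt R)\,\sigma\operatorname{vol}U\le R^2\gamma\tau\operatorname{vol}\Omega(3\kappa).\qquad∎$$

We turn to large escapes. For a pair $e$ and an integer $a$ with $|a|\ge\sqrt R$, put
$$Z(e,a)=\{z\in G:|\ell_e(z)-a|\le1/2\},\qquad\zeta(e,a)=|Z(e,a)|/N.$$
Let $C\subseteq\Omega(\kappa)$ be compact with $|\ell_e|\le3$ on $C$, and let $Z\subseteq Z(e,a)$ have $\zeta N>0$ points. Then $C'=\bigcup_{z\in Z}\Phi_z(C)$ satisfies
$$C'\subseteq\Omega(2\kappa),\qquad|\ell_e-3a/2|\le3\text{ on }C',\qquad\operatorname{vol}C'\ge(\zeta/L)^3\operatorname{vol}C.\tag{9}$$
The last inequality is Lemma 6(ii) for one step of the $Z$-walk, with $\alpha=(\kappa+\sigma)/\zeta$ and $\zeta+\kappa+\sigma\le L$.

**Lemma 9.** *Uniformly in $a$, we have $\sum_e\zeta(e,a)^{1/2}\le\gamma\tau NL^{O(L)}$.*

*Proof.* Fix $e$ with $\zeta=\zeta(e,a)>0$. We claim that
$$\operatorname{vol}\{q\in\Omega(3\kappa):|\ell_e(q)|>3\}\ge\tfrac12(\zeta/L)^{1/2}\operatorname{vol}\Omega(\kappa).$$
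Let $C=\{q\in\Omega(\kappa):|\ell_e(q)|\le3\}$. The claim is clear if $C$ has at most half of the volume of $\Omega(\kappa)$.

Otherwise take $C'$ from (9) with $Z=Z(e,a)$. The set $\frac56C+\frac16C'$ lies in $\Omega(3\kappa)$. On it $|\ell_e-a/4|\le3$, and so $|\ell_e|>3$. By the Brunn–Minkowski inequality, its volume is at least $(\zeta/L)^{1/2}\operatorname{vol}C$. This proves the claim.

Summed over $e$, the left sides are at most $N\int_{\Omega(3\kappa)}(f+\sigma)$. Apply Lemma 8, noting that $\operatorname{vol}\Omega(\kappa)>0$. ∎

Let $\mathcal F'$ be the family of all pairs $e$ such that $\zeta(e,a)\ge\exp(-\ln^2|a|)$ for some integer $a$ with $|a|\ge\sqrt R$. Fix one such integer $a(e)$ for each $e\in\mathcal F'$.

**Lemma 10.** $|\mathcal F'|\le\sigma N/2$.

*Proof.* Let $Q=\{e_1,\dots,e_k\}\subseteq\mathcal F'$ with $1\le k\le L$, and put $a_j=a(e_j)$. Call $Q$ *separated* if two conditions hold:

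- the set $D=G\cap\bigcap_j\Sigma_{e_j}$ has at least $N/2$ points;
- each set $Z_j=Z(e_j,a_j)\cap\bigcap_{i\ne j}\Sigma_{e_i}$ contains at least half of $Z(e_j,a_j)$.

We first show that a separated family satisfies
$$k\le40\,h(8(k+1)\kappa)+20\ln(N/|D|).\tag{10}$$

The set $C=\Omega_Q$ contains a neighbourhood of a point of $D$, so it has positive volume. Let $C_j=\bigcup_{z\in Z_j}\Phi_z(C)$. It satisfies (9), and $|\ell_{e_i}|\le3$ on $C_j$ for $i\ne j$. For integers $0\le n_j\le R^{1/4}$, put $\mu_j=6n_j/|a_j|\le6|a_j|^{-1/2}$. Then $\sum\mu_j<1$, and we form the set
$$\Bigl(1-\sum_j\mu_j\Bigr)C+\sum_j\mu_jC_j.$$

On this set, $\ell_{e_j}$ is within $3$ of $9n_j\operatorname{sgn}a_j$. So different vectors $(n_j)$ give disjoint sets, and there are at least $R^{k/4}$ of them. By (9) and the Brunn–Minkowski inequality, each has volume at least
$$\exp\Bigl(-3\sum_j\mu_j\bigl(\ln^2|a_j|+\ln(2L)\bigr)\Bigr)\operatorname{vol}C\ge\tfrac12\operatorname{vol}C.$$
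Their union satisfies the hypotheses of Lemma 7(ii). Hence
$$R^{k/4}\le4\bigl(e^{2h(8(k+1)\kappa)}N/|D|\bigr)^{3L},$$
and taking logarithms gives (10).

Now let $k=\lfloor\sqrt{\tau L}/4\rfloor$. There are two cases.

*Case $k\ge k_0$.* Suppose that $|\mathcal F'|>\sigma N/2$, and draw $e_1,\dots,e_k$ independently and uniformly from $\mathcal F'$. A given point of $G$ escapes $e_j$ with probability at most $\gamma/\sigma\le1/(16k^2)$. Consider the fractions lost in passing from $G$ to $D$, and from each $Z(e_j,a_j)$ to $Z_j$. The sum of these $k+1$ fractions has mean at most $1/8$. In some outcome each fraction is at most $1/2$, and then the pairs are distinct and separated. But $\kappa\le5(k+1)^2$, so (10) contradicts the choice of $k_0$.

*Case $k<k_0$.* Here $\tau L\le16k_0^2$, so $\kappa\le2b$. If some $e\in\mathcal F'$ had $|G\cap\Sigma_e|\ge0.99N$, then (10) for $Q=\{e\}$ would give
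$$1\le40h(32b)+20\ln(100/99)<1.$$
So at least $N/100$ points escape each pair of $\mathcal F'$. By (5), $|\mathcal F'|\le2\gamma\tau N\le\sigma N/2$. ∎

**Theorem 4.** *There is an absolute constant $c>0$ such that for all $d\ge2$ and $n>2^d$,*
$$c\,\frac{(n-2^d)\,n^2}{2^d}\le T_d(n)\le3\,\frac{(n-2^d)\,n^2}{2^d}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, first let $n\le2N$ and assume (5).

Every sufficiently large $L$, depending on $S$, is admissible. Take $\mathcal F=\emptyset$ and $G=\{z\in S:\varphi(z)\le\gamma/2\}$. This omits at most $\tau N/25$ points, and $f_0\le2\varphi$ on $S$ once $R$ is large.

Suppose that $L>L_0$ is admissible. We show that $L-1$ is admissible with the family $\mathcal F'$. Put
$$\psi(z)=\frac1N\sum_{e\notin\mathcal F',\ |\ell_e(z)|>1}|\ell_e(z)|.$$
For $e\notin\mathcal F'$ we have $\zeta(e,a)\le\zeta(e,a)^{1/2}\exp(-\frac12\ln^2|a|)$. By Lemma 9,
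$$\sum_{z\in G}\psi(z)\le(\sqrt R+1)\frac{\gamma\tau N}{50}+\gamma\tau NL^{O(L)}\sum_{|a|\ge\sqrt R}2|a|\exp\bigl(-\tfrac12\ln^2|a|\bigr).$$
The last sum is at most $\exp(-L^2/20)$ for large $L$. So the right side is at most $\gamma\tau N\sqrt R$.

The new function $f_0$ is at most $\varphi+6\psi/R$, so its sum over $G$ is at most $\gamma\tau N$. Delete from $G$ the points with $6\psi/R>\gamma/2$. Their number is at most
$$12\tau N/\sqrt R\le\bigl((R/2)^{-1/4}-R^{-1/4}\bigr)\tau N.$$
On the remaining points the new $f_0$ is at most $\gamma$. By Lemma 10, $|\mathcal F'|\le\gamma\tau(L-1)N$. Thus $L-1$ is admissible.

It follows that $L_0$ is admissible. Since $\gamma\le1/(200L_0^2)$, this contradicts Lemma 8. Therefore
$$T_d(n)>\gamma(n-N)N/100\qquad(N<n\le2N).$$
For $n>2N$, averaging over the subsets of size $2N$ gives
$$T_d(n)\ge T_d(2N)\Bigl(\frac n{2N}\Bigr)^3\ge\frac{\gamma n^3}{800N}.$$
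The theorem holds with $c=\gamma/800$. ∎

## 6 Conclusions

We determined the least total spherical depth of $n>2^d$ points in $\mathbb R^d$ up to absolute constant factors. For $n=2^d+1$ and $d\ge270$ we determined it exactly. The exact value comes from Theorem 2, which shows that near the Danzer–Grünbaum threshold, a data set of small total depth consists of vertices of a box and few other points.

Three questions remain open. The first is whether Theorem 2 holds with an absolute constant in place of $(5d)^{-26}$, an exponent that we did not optimize. The second is whether $T_d(2^d+1)=2^{d-1}$ in every dimension. The third is whether the term $t(t-1)$ in Theorem 3 is necessary.
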